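# Impulse Control of Many Inventories with Jumps: A Polylogarithmic Approximation for the Balanced Average Cost Case

Claude

*Autonomous unpublished manuscript*

A plant that stocks many parts corrects its inventories by expediting, curtailing, substituting, and transshipping, while each customer order moves several inventories at once. We consider $n$ inventories whose netput is a Brownian motion plus finitely many Poisson streams of vector jumps with arbitrary rates, sizes, and signs. A controller keeps the inventories nonnegative by dispatching loads that take effect immediately. A load is a capacitated mix of linear activities and incurs one fixed cost plus proportional costs. Holding costs are linear, and the activities can move the inventory in every direction.

When the netput has mean zero, we compute in polynomial time a policy whose long-run average cost is within a factor $O(\log^2N)$ of the nonanticipating optimum, where $N$ counts parts, activities, and constraints. No other data enter this factor. Storage limits, if present, may be exceeded by a factor $O(\log^2N)$. Without jumps they can be met exactly, with cost factor $O(\log^4N)$. A nonzero mean adds an explicit term to the bound. We also give a condition under which the Brownian model predicts the optimal cost within $O(\log^2N)$, and show that in general it can err by a power of $n$.

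*Subject classifications:* inventory/production: multi-item, stochastic, approximations; probability: stochastic model applications.

## 1. Introduction and Motivation

Consider an assembly plant whose suppliers deliver many parts under standing orders that match average usage. Usage is random, so the plant must intervene from time to time. It may send a truck that carries several parts, divert stock from one line to another, or order a complete kit to obtain one component. Each intervention costs money, and so does the stock that would make it unnecessary. Because parts share trucks, kits, and space, they cannot be managed separately.

Ormeci et al. (2008) solved this problem for one part with Brownian netput. Using Lagrangian relaxation, they proved that a control band policy is optimal even when the inventory and the adjustments are bounded. Their motivating plant has thousands of parts, and they closed by observing that real netputs jump and asking when the Brownian solution remains informative. We take up many parts and jumps together.

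The two features interact. In §6 we give a system of $n$ parts whose optimal cost is at least $n$ under a netput $X$ and at most $4$ under $-X$. These netputs have the same mean and covariance, so even an exact solution of the multidimensional Brownian problem cannot tell them apart. In the same system, a controller who sees the future pays only $O(\sqrt n)$ under $X$. The hindsight optimum is therefore also a poor guide.

We show that a simple class of policies, which we call *superposition policies*, comes within a polylogarithmic factor of optimal when the netput has mean zero. Each type of disturbance is assigned a deterministic response, spread over time scales $\tau,2\tau,4\tau,\ldots$. The controller adds up the responses to past disturbances. When the sum would leave too little stock, the controller carries out scheduled responses early. One second-order cone program for each trial value of $\tau$ selects the responses. Nonnegativity and load capacities hold exactly. Storage limits hold up to a polylogarithmic factor, and can be met exactly when there are no jumps.

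Exact results for related models mostly concern one part. Harrison et al. (1983) treated discounted costs, Dai and Yao (2013) allowed convex holding costs, and Lakner and Reed (2022) gave a verification theorem for band policies under Lévy netput. For several parts, Johnson (1967) found the form of an optimal policy for joint replenishment, but computing that policy is difficult. Grid methods such as that of Kumar and Muthuraman (2004) apply in low dimension. Ata et al. (2023, 2025) developed neural network methods for high-dimensional singular and impulse control and assessed them numerically. Guarantees are available for special geometries, as in the spatial matching model of Kanoria (2021). Online convex chasing gives a factor linear in the dimension when adjustment costs are a norm (Sellke 2020). We know of no published polynomial-time guarantee for the present model that is subpolynomial in the dimension.

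Several of our tools have precedents. Bounding the achievable region of mean performance follows Bertsimas et al. (1994). Kuhn et al. (2011) used linear decision rules on both the primal and dual sides of a stochastic program. Our safe set combines the two norms of Rosenthal (1970) with one-sided exponential bounds of the kind used by Nemirovski and Shapiro (2006). Power-of-two time scales recall Roundy (1985), and stopping a multiscale dual construction recalls Ajtai et al. (1984). The new step is to turn the Lagrange multipliers of a deterministic program into a nonanticipating price process that obeys its one-sided constraints on every path.

In §2 we state the model and the main theorems. In §3 we prove the lower bound, and in §4 we construct and evaluate the policies. In §5 we compute their parameters. Section 6 compares jump and Brownian netputs, and §7 concludes.

## 2. Impulse Control of Many Inventories

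Let $W_1,\ldots,W_d$ be independent *sources*. Source $\omega$ is either a driftless Brownian motion with variance rate $\lambda_\omega>0$ or a compensated Poisson process with rate $\lambda_\omega>0$. The filtration satisfies the usual conditions, and future increments of $W$ are independent of the past. The netput is
$$X_t=\mu t+\xi W_t\in\mathbb R^n,$$
where $\xi$ has columns $\xi_\omega$. We assume that $X$ is not identically zero, and we call it *balanced* if $\mu=0$.

There are $m$ activities. One unit of activity $j$ costs $k_j>0$ and changes the inventory by column $j$ of a matrix $R$. We assume that every vector of $\mathbb R^n$ is a nonnegative combination of these columns. This holds, for example, if each part can be expedited and curtailed.

A *load* is a nonnegative vector of activity levels satisfying capacity limits $Gy\le u$, where $u>0$. Each load also incurs a fixed cost $K>0$. To count loads, we append a coordinate $y_0$ with $k_0=K$ and with zero columns in $R$ and $G$. Let $Hy$ list the quantities $y_0,\ldots,y_m$ and the entries of $uy_0-Gy$. A load is then a vector with $Hy\ge0$ and $y_0=1$, and it costs $k\cdot y$. Any vector with $Hy\ge0$ can be shipped in $\max\{1,\lceil y_0\rceil\}$ equal loads at a cost of at most $k\cdot y+K$.

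A policy $\varphi$ dispatches finitely many loads in each bounded interval, possibly several at once. The cumulative sum $Y$ of the loads is adapted and right continuous. The inventory
$$Z_t=Z_{0-}+X_t+RY_t$$
must satisfy $Z_t\ge0$ and the storage limits $AZ_t\le M$ at all times, where $A\ge0$ and $M>0$. These constraints apply after the loads at time $t$, so a jump may be covered as it occurs. Storage and capacity limits may be absent. Given holding costs $h>0$, we minimize
$$\mathrm{AC}(\varphi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^Th\cdot Z_t\,dt+k\cdot Y_T\Big].$$
We write $\mathrm{AC}^*$ for the infimum. With one part and no jumps, this includes the model of Ormeci et al. (2008) with equal fixed costs and positive unit costs.

Let $L$ be the identity matrix stacked on $-A$. The state constraints then read
$$\bar Z_t:=LZ_t+(0,M)\ge0 .$$
We denote rows of $L$ and $H$ by $L_i$ and $H_j$. Let $N$ be the total number of these rows, and set
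$$\beta=4+\log N,\qquad c(v)=\min\{k\cdot y:\ Ry=v,\ Hy\ge0\}.$$
Thus $c(-\mu)$ is the cost rate of cancelling the drift, and $c(\mu)$ is the cost rate of reproducing it. The letter $C$ denotes absolute constants that may change from line to line.

**Theorem 1.** *For rational data, one can compute in polynomial time a nonanticipating policy $\varphi$ that keeps $Z\ge0$, respects the load capacities, and satisfies*
$$\mathrm{AC}(\varphi)\le C\beta^2\big(\mathrm{AC}^*+c(\mu)\big),\qquad AZ_t\le C\beta^2M\quad\text{for all }t.$$
*If all sources are Brownian, one can instead obtain $AZ_t\le M$ and $\mathrm{AC}(\varphi)\le C\beta^4(\mathrm{AC}^*+c(\mu))$.*

For a balanced netput, $c(\mu)=0$. By (7) below, $c(-\mu)\le\mathrm{AC}^*$, so the guarantee is also multiplicative whenever $c(\mu)=O(c(-\mu))$.

Theorem 1 rests on a deterministic description of what policies can achieve. Fix a review period $\tau>0$ and an integer $B\ge1$, and put $\tau_b=2^b\tau$. For arrays $f=(f_{b\omega})$ indexed by stages $0\le b\le B$ and sources $\omega$, define
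$$\langle f,g\rangle=\sum_{b,\omega}\tau_b\lambda_\omega f_{b\omega}g_{b\omega},\qquad \|f\|_2^2=\langle f,f\rangle,\qquad\|f\|_1=\langle|f|,1\rangle .$$
We regard a vector in $\mathbb R^d$ as an array supported on $b=0$.

The *safe set* $\mathcal S$ consists of all sums $f=f'+f''$ such that
$$\begin{gathered}\|f'\|_2\le1,\qquad\|f''\|_1\le1,\\ |f'|\le1\text{ and }f''\ge0\text{ at Poisson sources},\qquad f''=0\text{ at Brownian sources}.\end{gathered}\tag{1}$$
This set is a compact convex neighborhood of zero. It is closed under multiplying entries by numbers in $[0,1]$. It permits a rare jump to have a large positive effect, but not a large negative one.

A *plan* consists of $\tau$, $B$, and the following variables:

- stock levels $s\in\mathbb R^n_+$ and a storage factor $\gamma\ge0$;
- activity rates $x\in\mathbb R^{m+1}$;
- responses $a_0,\ldots,a_B\in\mathbb R^{(m+1)\times d}$;
- trigger levels $\delta_\omega\in[0,1]$, equal to zero at Brownian sources.

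With $\bar s=(s,\gamma M)$ and $z_b=\xi+\sum_{b'\le b}\tau_{b'}Ra_{b'}$, we require for all $i$ and $j$ that
$$Rx=0,\qquad Hx\ge0,\qquad As\le\gamma M,\qquad z_B=0,\tag{2}$$
$$(L_iz_b)_b\in\bar s_i\,\mathcal S,\qquad (H_ja_b)_b\in(H_jx)\,\mathcal S,\tag{3}$$
$$\big((1-\delta_\omega)L_i\xi_\omega\big)_\omega\in\bar s_i\,\mathcal S,\qquad\tau\Big|L_i\Big(\mu-\sum_\omega\delta_\omega\lambda_\omega\xi_\omega\Big)\Big|\le\bar s_i,\qquad\tau\sum_\omega\delta_\omega\lambda_\omega\le1.\tag{4}$$

Column $\omega$ of $z_b$ is the effect on inventory of a unit disturbance of type $\omega$ at age about $\tau_b$. The rates $x$ have no net effect, and they supply activity that a response may cancel. Conditions (4) govern the time between reviews. There, $\delta_\omega=1$ means that each arrival of type $\omega$ prompts a review.

**Theorem 2.** *There is an absolute constant $C_1$ for which the following hold.*

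(a) *Let $\varphi$ be a policy and let $\tau\,\mathrm{AC}(\varphi)<K/100$. For all sufficiently large $B$, there is a plan with $\gamma=C_1\beta$ and*
$$h\cdot s+k\cdot x\le C_1\beta\big(\mathrm{AC}(\varphi)+c(\mu)\big)+K/\tau .$$

(b) *Every plan defines a nonanticipating policy that keeps $Z\ge0$ and $AZ\le8\beta\gamma M$, respects the load capacities, and has average cost at most*
$$c(-\mu)+C\beta(h\cdot s+k\cdot x)+CK/\tau .$$

Both parts use the nonnegative convex function
$$\psi(f)=\sum_{\omega\text{ Brownian}}\lambda_\omega f_\omega^2/2+\sum_{\omega\text{ Poisson}}\lambda_\omega(e^{-f_\omega}-1+f_\omega).$$
For bounded predictable $f$,
$$\exp\Big(-\int_0^tf\cdot dW-\int_0^t\psi(f)\,dr\Big)\quad\text{is a martingale.}\tag{5}$$
If $|f'|\le1$ and $f''\ge0$ are numbers with sum $f$, then $e^{-f}-1+f\le f'^2+f''$. Hence
$$\sum_b\tau_b\psi(f_b)\le2\qquad\text{for }f\in\mathcal S.\tag{6}$$

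## 3. Lower Bound

In this section we prove Theorem 2(a). Fix a policy $\varphi$ of finite cost and $\tau$ as in the theorem.

Because $h>0$, the time averages of $\mathbb EZ_t$ are bounded. So $\mathbb EZ_T$ is bounded along some sequence $T\to\infty$. Because $k>0$, we may pass to a subsequence on which the limits
$$s^*=\lim\frac1T\int_0^T\mathbb EZ_t\,dt,\qquad x^*=\lim\frac1T\,\mathbb EY_T$$
exist. All limits in $T$ are taken along this subsequence. We have
$$h\cdot s^*+k\cdot x^*\le\mathrm{AC}(\varphi),\qquad Rx^*=-\mu,\qquad Hx^*\ge0,\qquad As^*\le M.\tag{7}$$
The limiting mean of $\bar Z$ is at most $\bar s^*=(s^*,M)$.

We first identify the jumps that should prompt a review.

**Proposition 1.** *There is a set $D$ of Poisson sources such that (4) holds with $\delta=1_D$ and $\bar s=300\,\bar s^*$.*

*Proof.* There are finitely many sets $D$, and the conditions are closed. It therefore suffices to prove the claim with $\bar s^*$ replaced by an arbitrary vector $\sigma>\bar s^*$.

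Take $T$ large and choose $t$ uniformly in $[0,T-\tau]$, independently of everything else. Then $\mathbb E\bar Z_t\le\sigma$ and $\mathbb E\bar Z_{t+\tau}\le\sigma$. Since $\tau x_0^*<1/100$, the window $(t,t+\tau]$ contains a load with probability at most $0.01$.

Let $\mathcal N$ list the Brownian increments and Poisson counts in the window. It is independent of $\bar Z_t$. Let $\phi$ be the conditional probability, given $\mathcal N$, that the window contains no load. On that event, $U_i=L_i(X_{t+\tau}-X_t)$ equals $\bar Z_i(t+\tau)-\bar Z_i(t)$. Consequently,
$$\mathbb E\phi\ge0.99,\qquad\mathbb E[\phi|U_i|]\le2\sigma_i,\qquad\phi\,U_i^-\le\sigma_i.\tag{8}$$
The last bound is Markov's inequality for $\bar Z_i(t)$.

Write $F^\omega$ for a function $F$ of $\mathcal N$ evaluated with one extra arrival of type $\omega$. We use the Poisson identity $\mathbb E[\mathcal N_\omega F]=\tau\lambda_\omega\mathbb EF^\omega$. Define
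$$D=\{\omega\text{ Poisson}:\mathbb E\phi^\omega<3/4\},\qquad\Lambda=\tau\sum_{\omega\in D}\lambda_\omega .$$
The identity and the Cauchy–Schwarz inequality give
$$\Lambda/4\le\mathbb E\Big[(1-\phi)\sum_{\omega\in D}\mathcal N_\omega\Big]\le0.01\Lambda+0.1\sqrt\Lambda .$$
Thus $\Lambda\le1/5$, which gives the third condition in (4).

Fix a row $i$. Put $U=U_i$, $v_\omega=L_i\xi_\omega$, and $J=100\sigma_i$. By (8), $\mathbb E\cos(\theta U)\ge0.94$ for $0\le\theta\le2/J$. The formula for the characteristic function of $U$ then gives
$$\tau\sum_{\text{Brownian}}\lambda_\omega\theta^2v_\omega^2/2+\tau\sum_{\text{Poisson}}\lambda_\omega(1-\cos\theta v_\omega)\le-\log0.94\le\tfrac1{16}.$$
Average over $\theta\in[0,2/J]$ and use $1-\sin(2v)/(2v)\ge\frac12\min\{v^2,1\}$. This yields
$$\tau\sum_{\text{Brownian}}\lambda_\omega v_\omega^2+\tau\sum_{\text{Poisson}}\lambda_\omega\min\{v_\omega^2,J^2\}\le J^2/8.\tag{9}$$

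Call a Poisson source *large* if $|v_\omega|>J$. Let $\mathcal E$ be the event that there is no large arrival and $|U|\le J/2$. By (8) and (9),
$$\mathbb P(\mathcal E^c)\le0.125+0.01+0.04=0.175.$$
If a Poisson source has $v_\omega<-J$, then (8) gives $\phi^\omega\le0.02$ on $\mathcal E$, so $\omega\in D$. Large sources outside $D$ therefore have $v_\omega>0$.

Restrict $\mathbb E[\phi|U|]$ to the event of exactly one large arrival. The Poisson identity gives
$$2\sigma_i\ge\sum_{\omega\text{ large}}\tau\lambda_\omega\,\mathbb E\big[\phi^\omega|U+v_\omega|;\mathcal E\big]\ge\frac14\sum_{\omega\text{ large},\ \omega\notin D}\tau\lambda_\omega v_\omega.\tag{10}$$
Among the sources outside $D$, assign the large ones to $f''$ and the rest to $f'$. Then (9) and (10) show that $v1_{D^c}\in J\mathcal S$. This is the first condition in (4).

Finally, delete the large arrivals from $U$. The resulting variable has variance at most $J^2/8$, so it is within $J/2$ of its mean with probability at least $1/2$. On $\mathcal E$ it is within $J/2$ of zero. Its mean therefore satisfies
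$$\tau\Big|L_i\mu-\sum_{\omega\text{ large}}\lambda_\omega v_\omega\Big|\le J.$$
Replacing the set of large sources by $D$ changes the left side by at most $8\sigma_i+\Lambda J$. This proves the second condition. □

Two lemmas prepare the proof of (3). The first shows that a multiplier for the safe set is itself safe after a change of sign. Let $\|g\|_*=\max_{f\in\mathcal S}\langle f,g\rangle$.

**Lemma 1.** *Every array $g$ satisfies $-g\in\|g\|_*\,\mathcal S$.*

*Proof.* We may assume $\|g\|_*=1$. Testing against an $f''$ concentrated on one entry shows that $g\le1$ at Poisson sources. Let $g'=\max\{g,-1\}$ at Poisson sources and $g'=g$ elsewhere. Put $g''=g'-g\ge0$. Since $g'/\max\{1,\|g'\|_2\}\in\mathcal S$,
$$\|g'\|_2^2+\|g''\|_1=\langle g',g\rangle\le\max\{1,\|g'\|_2\}.$$
Hence $\|g'\|_2\le1$ and $\|g''\|_1\le1$, so $-g=-g'+g''\in\mathcal S$. □

The second lemma bounds forecasts at all horizons at once, with no loss in the number of time scales. Its proof is a square function argument in the style of Stein (1970). For $f:[0,\infty)\to\mathbb R^d$, write $\|f\|^2=\int_0^\infty\sum_\omega\lambda_\omega f_\omega(v)^2\,dv$.

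**Lemma 2.** *Let $f$ be smooth with compact support, and let $F(v)=\partial_v(vf(v))$. Suppose that $\|f\|\le1/4$, $\|F\|\le1/4$, and $|f_\omega|\le1/4$ at Poisson sources. For every predictable $\{0,1\}$-valued process $\chi$ and all $t,\alpha>0$,*
$$\mathbb P\Big(\sup_{\theta\ge0}\Big|\int_0^tf(t+\theta-r)\cdot\chi_r\,dW_r\Big|\ge2\alpha\Big)\le5e^{-\alpha}.$$

*Proof.* Write $I(f)=\int_0^tf(t-r)\cdot\chi_r\,dW_r$. For smooth kernels, integration by parts defines this integral pathwise and justifies differentiation in a parameter. By (5),
$$\mathbb E\cosh I(g)\le e^{\|g\|^2}\quad\text{if }|g_\omega|\le1\text{ at Poisson sources}.\tag{11}$$
For $\theta>0$, decompose
$$f(v+\theta)=\frac v{v+\theta}f(v)+w_\theta(v),\qquad w_\theta(v)=\frac1{v+\theta}\int_v^{v+\theta}F.$$

The weight $v/(v+\theta)$ increases from zero and is at most one. Integration by parts therefore bounds the contribution of the first term, for all $\theta$, by
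$$\sup_{t'\le t}\Big|\int_0^{t'}f(t-r)\cdot\chi_r\,dW_r\Big|.$$
By Doob's inequality and (11), this is at least $\alpha$ with probability at most $e^{1/16}/\cosh\alpha$.

For the second term, the Cauchy–Schwarz inequality gives, in each coordinate,
$$w_\theta(v)^2\le\frac{\theta}{(v+\theta)^2}\int_v^{v+\theta}F^2.$$
For every $v'>0$, the integral of $(v+\theta)^{-2}$ over $\{0\le v\le v'\le v+\theta\}$ equals one. Therefore
$$\int_0^\infty\|w_\theta\|^2\,\frac{d\theta}\theta\le\|F\|^2 .$$
Also $\partial_\theta w_\theta(v)=(F(v+\theta)-w_\theta(v))/(v+\theta)$. The triangle inequality gives
$$\Big(\int_0^\infty\theta\,\|\partial_\theta w_\theta\|^2\,d\theta\Big)^{1/2}\le\frac{\|F\|}{\sqrt2}+\|F\|\le2\|F\|.$$

We have $\|w_\theta\|\le1/2$, and $|w_\theta|\le1/2$ at Poisson sources. Applying (11) to $2w_\theta$ gives $\mathbb E\sinh^2I(w_\theta)\le4\|w_\theta\|^2$. Since $I(w_\theta)\to0$ as $\theta\to\infty$,
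$$\begin{aligned}\mathbb E\sup_{\theta>0}\big(\cosh I(w_\theta)-1\big)&\le\int_0^\infty\mathbb E\big|\sinh I(w_\theta)\;I(\partial_\theta w_\theta)\big|\,d\theta\\&\le2\int_0^\infty\|w_\theta\|\,\|\partial_\theta w_\theta\|\,d\theta\le4\|F\|^2\le\tfrac14 .\end{aligned}$$
Thus $\sup_\theta|I(w_\theta)|\ge\alpha$ has probability at most $(5/4)/\cosh\alpha$. Adding the two probabilities proves the lemma. □

**Proposition 2.** *If $C_1$ is a sufficiently large absolute constant, then for every $B$ there are responses $a_0,\ldots,a_{B-1}$ such that, for all $i$ and $j$,*
$$(L_iz_b)_{b<B}\in C_1\beta\,\bar s_i^*\,\mathcal S,\qquad(H_ja_b)_{b<B}\in C_1\beta\,(H_jx^*)\,\mathcal S.$$

*Proof.* Suppose not. We construct a price process that contradicts the performance of $\varphi$.

*Step 1: Multipliers.* As the responses vary, the families $(Lz_b,Ha_b)_{b<B}$ form an affine set. It misses a compact convex product of safe sets. Strict separation gives arrays $g^i$ and $q^j$, supported on $b<B$, such that for all responses
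$$\sum_i\langle g^i,L_iz\rangle+\sum_j\langle q^j,H_ja\rangle>C_1\beta\,\Theta,$$
where
$$\Theta=\sum_i\bar s_i^*\|g^i\|_*+\sum_j(H_jx^*)\|q^j\|_* .$$
Let $g_b$ and $q_b$ be the matrices with rows $g^i_b$ and $q^j_b$, and put $P_b=\sum_{b'\ge b}\tau_{b'}g_{b'}$. An affine function that is bounded below is constant. Hence
$$R^{\top}L^{\top}P_b=-H^{\top}q_b,\qquad\Gamma:=\sum_\omega\lambda_\omega P_{0\omega}\cdot L\xi_\omega>C_1\beta\,\Theta,\tag{12}$$
where $P_{0\omega}$ is column $\omega$ of $P_0$.

*Step 2: Kernels.* Fix a smooth nonincreasing function $\kappa$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\kappa_b(v)=\kappa(v/\tau_b)$ and $\kappa_{-1}=0$. Define
$$P(v)=\sum_b\kappa_b(v)\tau_bg_b=\sum_b(\kappa_b-\kappa_{b-1})(v)P_b,$$
$$g(v)=-\partial_vP(v),\qquad q(v)=\sum_b(\kappa_b-\kappa_{b-1})(v)q_b .$$
These kernels vanish beyond $\tau_B$. They satisfy $P(0)=P_0$ and $R^\top L^\top P(v)=-H^\top q(v)$.

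Each row of $g(\cdot)$ or $q(\cdot)$ combines the stages of its array with smooth nonnegative weights $\rho_b(v)$. At most two weights are nonzero at any $v$. Each is supported in $[0,2\tau_b]$ and satisfies $\rho_b+|v\,\partial_v\rho_b|\le C$.

Divide each nonzero row by $\|g^i\|_*$ or $\|q^j\|_*$, as appropriate. By Lemma 1, the resulting kernel is a difference $f'-f''$ with the following properties:

- $f'/C$ satisfies the hypotheses of Lemma 2.
- $f''\ge0$ vanishes at Brownian sources, and $\int\sum_\omega\lambda_\omega f''_\omega\,dv\le C$.

*Step 3: A gate.* For a predictable $\{0,1\}$-valued process $\chi$, write
$$(f\star W)_t=\int_0^tf(t-r)\chi_r\,dW_r,\qquad\Xi_t=\max_{f'}\,\sup_{\theta\ge0}\Big|\int_0^tf'(t+\theta-r)\cdot\chi_r\,dW_r\Big|.$$
The maximum runs over the at most $N$ kernels from Step 2. By Lemma 2, there is $\beta_1=C\beta$ such that $\mathbb P(\Xi_t\ge\beta_1)\le1/2$ for every $t$ and every $\chi$.

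The process $\Xi$ is right continuous with left limits, and its jumps are at most $C$. While $\chi=0$, it is continuous and nonincreasing, and it reaches zero within time $\tau_B$.

Start with $\chi=1$. Switch to zero just after $\Xi$ reaches or exceeds $2\beta_1$, and switch back just after it falls to $\beta_1$. The switching times cannot accumulate, because $\int\chi\,dW$, and hence $\Xi$, would have a left limit at an accumulation point. After time $T-\tau_B$, set $\chi=0$.

Before that time, $\chi_t=0$ implies $\Xi_t\ge\beta_1$. Therefore
$$\mathbb E\int_0^T\chi_t\,dt\ge(T-\tau_B)/2.\tag{13}$$
On every path, $\Xi\le2\beta_1+C$. Also $-f''\star W\le C$, since only the Poisson compensators contribute positively. Thus, at all times,
$$(g\star W)_i\le C\beta\|g^i\|_*,\qquad(q\star W)_j\le C\beta\|q^j\|_*.\tag{14}$$

*Step 4: Valuing the inventory.* The price process $\pi=P\star W$ satisfies
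$$d\pi=P_0\chi\,dW-(g\star W)\,dt,\qquad\pi_0=\pi_T=0,\qquad\mathbb E\pi_t=0.$$
Integration by parts for $\pi\cdot\bar Z$ gives
$$\begin{aligned}[\pi,LX]_T={}&\int_0^T(g\star W)_t\cdot\bar Z_t\,dt+\int_0^T(q\star W)_t\cdot d(HY_t)\\&-\int_0^T\bar Z_{t-}\cdot P_0\chi_t\,dW_t-\int_0^T\pi_{t-}\cdot L\,dX_t .\end{aligned}$$
Loads are valued at the price after any simultaneous jump, and (14) covers that price.

The last two terms have mean zero. For the first, this follows from $\mathbb E\sup_{t\le T}|Z_t|<\infty$, using the Burkholder–Davis–Gundy inequality at Brownian sources. For the second, $\pi$ is square integrable and centered. The left side has mean $\Gamma\,\mathbb E\int_0^T\chi\,dt$.

Since $\bar Z\ge0$ and $HY$ is nondecreasing, we may apply (14) to the first two terms. Take expectations, use (13), divide by $T$, and pass to the limit. The result is $\Gamma\le C\beta\,\Theta$. For $C_1\ge C$, this contradicts (12). □

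*Proof of Theorem 2(a).* Take $C_1\ge300$ as in Proposition 2. Let $x^+$ attain $c(\mu)$. The assumption on $R$ provides a strictly positive vector in its kernel. Scaling it and raising its zeroth coordinate gives $x^\circ$ with $Rx^\circ=0$ and $Hx^\circ\ge\mathbf 1$. Set
$$s=C_1\beta s^*,\qquad\gamma=C_1\beta,\qquad x=C_1\beta(x^*+x^+)+\varepsilon x^\circ,$$
where $\varepsilon=K/(\tau\,k\cdot x^\circ)$. By (7), the cost bound and the first three conditions of (2) hold. Proposition 1 gives (4).

Take $a_0,\ldots,a_{B-1}$ from Proposition 2. Put $a_B=-R^\dagger z_{B-1}/\tau_B$, where $R^\dagger$ is a right inverse of $R$. Then $z_B=0$.

Once $\tau_{B-1}\lambda_\omega\ge1$ for all $\omega$, the entries in row $i$ of $z_{B-1}$ are at most $2s_i$ in absolute value. Each row of $Ha_B$, viewed as an array supported on stage $B$, therefore lies in $O(2^{-B/2})\,\mathcal S$. The implied constant depends only on the data, $\tau$, and $s$. For large $B$ this row lies in $\varepsilon\mathcal S$, and convexity of $\mathcal S$ gives (3). □

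## 4. Superposition Policies

In this section we prove Theorem 2(b). Fix a plan. Rows with $\bar s_i=0$ or $H_jx=0$ give identically zero deviations below, and we omit them from ratios and maxima.

We begin by rounding the trigger levels. Let $D=\{\omega:\delta_\omega>1/2\}$, and let $X^0$ be the netput with the arrivals of types in $D$ deleted:
$$X^0_t=\mu^0t+\sum_{\omega\notin D}\xi_\omega W_\omega(t),\qquad\mu^0=\mu-\sum_{\omega\in D}\lambda_\omega\xi_\omega .$$
Conditions (4) imply
$$\tau\sum_{\omega\in D}\lambda_\omega\le2,\qquad(L_i\xi_\omega1_{\omega\notin D})_\omega\in2\bar s_i\mathcal S,\qquad\tau|L_i\mu^0|\le4\bar s_i.\tag{15}$$
For the last bound, note that $|1_D-\delta|\le\min\{1,2\delta\}(1-\delta)$. In the decomposition (1) of the first array in (4), the part $f'$ then contributes at most $2\bar s_i$ to the rounding error, and $f''$ contributes at most $\bar s_i$.

An *epoch* runs until the first of three events:

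- time $\tau$ elapses;
- a source in $D$ has an arrival;
- for some $i$, the increment of $L_iX^0$ since the start of the epoch falls below $-3\beta\bar s_i$.

**Lemma 3.** *An epoch has mean length at least $\tau/10$. Moreover, $\mathbb E|L_iX^0_t|\le C\bar s_i$ for $t\le\tau$.*

*Proof.* Let $U$ be the martingale part of $L_iX^0$. By (5), (6), and (15), $\mathbb E\exp(-U_t/(2\bar s_i))\le e^2$ for $t\le\tau$. Thus $\mathbb E|U_t|=2\mathbb EU_t^-\le C\bar s_i$, which gives the second claim.

Because $\beta\ge4$, a crossing in row $i$ requires $U$ to fall below $-2\beta\bar s_i$. By Doob's inequality, some row crosses with probability at most $Ne^{2-\beta}=e^{-2}$. Independently, there is no arrival from $D$ with probability at least $e^{-2}$. So the epoch has full length with probability at least $e^{-2}(1-e^{-2})>1/10$. □

The policy keeps accounts $\zeta_0,\ldots,\zeta_{B-1}\in\mathbb R^d$ of past disturbances, initially zero. It starts from inventory $4\beta s$ and proceeds in steps, maintaining between steps the relation
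$$Z=4\beta s+V,\qquad V=\sum_{b<B}z_b\zeta_b.\tag{16}$$
Let $x^-$ attain $c(-\mu)$. A step consists of three operations.

1. *Observe.* If $LV\ge-\beta\bar s$, run one epoch. Let $\sigma$ be its length and $\eta$ the increment of $W$, including any terminal jump. Otherwise set $\sigma=0$ and $\eta=0$, and let no time pass.

2. *Order.* Compute
$$\tilde y=\tau a_0\eta+2\tau\sum_{b=1}^Ba_b\zeta_{b-1},\qquad\nu=\max_j\frac{(H_j\tilde y)^-}{H_jx},$$
and ship $y=\sigma x^-+\tilde y+\nu x$.

3. *Age the accounts.* Simultaneously replace $\zeta_0$ by $\eta$ and, for $1\le b<B$, replace $\zeta_b$ by $(1-2^{-b})\zeta_b+2^{-(b-1)}\zeta_{b-1}$.

The steps that take no time carry out scheduled responses early. After a fixed number $\ell^*$ of steps, the policy returns the inventory to $4\beta s$, clears the accounts, and begins a new cycle.

**Proposition 3.** *The policy respects the load capacities and keeps $Z\ge0$ and $AZ\le8\beta\gamma M$.*

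*Proof.* The choice of $\nu$ gives $Hy\ge0$, so each order can be split into loads. During a step, the inventory changes by
$$\mu\sigma+\xi\eta+Ry=\xi\eta+R\tilde y.$$
Because $z_B=0$, the change in $V$ is
$$z_0\eta+\sum_{b<B}2^{-b}(z_{b+1}-z_b)\zeta_b=\xi\eta+R\tilde y.$$
Thus (16) is preserved.

Time passes only in epochs, and each begins with $LV\ge-\beta\bar s$. Until the epoch ends, $L(Z-4\beta s)\ge-4\beta\bar s$. The first $n$ rows give $Z\ge0$. The remaining rows, with $As\le\gamma M$, give $AZ\le8\beta\gamma M$. When an epoch ends, all orders up to the start of the next epoch are shipped at that instant. □

**Proposition 4.** *For sufficiently large $\ell^*$, the average cost of the policy is at most $c(-\mu)+C\beta(h\cdot s+k\cdot x)+CK/\tau$.*

*Proof.* By optional stopping and (5), each input has conditional mean zero and satisfies
$$\mathbb E[e^{-f\cdot\eta}\mid\text{past}]\le e^{\tau\psi(f)}\qquad(f\in\mathbb R^d).$$
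This also holds for steps that take no time.

After step $\ell$, we have $\zeta_b=\sum_{0\le r<\ell}p_b(r)\eta_{\ell-r}$. Here $p_b(r)$ is the probability that a chain is in stage $b$ after $r$ steps, if it starts in stage zero and advances from stage $b$ with probability $2^{-b}$. Hence
$$\sum_bp_b(r)\le1,\qquad\sum_rp_b(r)\le2^b.\tag{17}$$
For any nonnegative weights satisfying (17) and any $f\in\mathcal S$, convexity of $\psi$ and (6) give
$$\mathbb E\exp\Big(-\sum_{r,b}p_b(r)f_b\cdot\eta_{\ell-r}\Big)\le\exp\Big(\tau\sum_{r,b}p_b(r)\psi(f_b)\Big)\le e^2.$$

The vector $\tilde y/(2\tau)$ has the same form. Its weights are $1/2$ for $(b,r)=(0,0)$ and $p_{b-1}(r-1)$ for $b,r\ge1$, and they also satisfy (17). So (3) yields, at every step,
$$\mathbb E\exp(-L_iV/\bar s_i)\le e^2,\qquad\mathbb E\exp\big(-H_j\tilde y/(2\tau H_jx)\big)\le e^2.$$
Both $V$ and $\tilde y$ have mean zero. It follows that
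$$\mathbb P(LV\ge-\beta\bar s)\ge\tfrac12,\qquad\mathbb E|V_i|\le Cs_i,\qquad\mathbb E\nu\le2\tau\log(1+Ne^2)\le2\tau\beta .$$

By Lemma 3, each step therefore has mean duration at least $\tau/20$ and mean holding cost at most $C\beta\tau\,h\cdot s$. The terms $\sigma x^-$ cost $c(-\mu)$ per unit time. Apart from them, the mean shipping cost of a step is at most $K+2\tau\beta\,k\cdot x$.

The final reset has mean cost at most $K+\mathbb E\,c(-V)$, which is bounded independently of $\ell^*$. Choose $\ell^*$ so that this bound is at most $\ell^*K$. The cycles are independent and identically distributed, and the renewal reward theorem completes the proof. □

Propositions 3 and 4 prove Theorem 2(b).

## 5. Policy Parameters

*Proof of Theorem 1.* For fixed $\tau$ and $B$, with $\gamma=2C_1\beta$, consider the problem
$$\text{minimize}\quad h\cdot s+k\cdot x+\beta K/\tau\quad\text{subject to (2)–(4)}.\tag{18}$$
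With the decompositions (1) as auxiliary variables, this is a second-order cone program. We show that polynomially many such programs suffice. Below, "poly" denotes a polynomial in the input length.

First, $2^{-\mathrm{poly}}\le\mathrm{AC}^*\le2^{\mathrm{poly}}$. For the upper bound, take a cube of side $2^{-\mathrm{poly}}$ inside the feasible region. Return the inventory to its center at every exit and every Poisson arrival.

For the lower bound, choose $\tau_*\le2^{\mathrm{poly}}$ with $\tau_*\ge1$ and $\tau_*\lambda_\omega\ge2$ for all $\omega$. If a policy costs less than $K/(100\tau_*)$, then Proposition 1 applies and forces $D=\emptyset$. It gives $|\xi_{i\omega}|\le600s_i^*$ and $|\mu_i|\le300s_i^*$. Since $X$ is not zero, $h\cdot s^*\ge2^{-\mathrm{poly}}$.

Among polynomially many powers of two, there is consequently one with
$$K/800<\tau\,\mathrm{AC}^*\le K/400.$$
Apply Theorem 2(a) with this $\tau$ to a policy of cost at most $2\mathrm{AC}^*$. In its proof, $1/\varepsilon$ and the constant in $O(2^{-B/2})$ are at most $2^{\mathrm{poly}}$. A polynomial $B$ is therefore large enough. The resulting plan has objective value at most $C\beta(\mathrm{AC}^*+c(\mu))$.

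Now increase $s$ by $2^{-\mathrm{poly}}\mathbf 1$, increase $x$ by $2^{-\mathrm{poly}}x^\circ$, and double $\gamma$. Recall also that $\Lambda\le1/5$ in Proposition 1. The nearby feasible points then contain a ball of radius $2^{-\mathrm{poly}}$ in the affine space defined by the equalities. Bounding the objective by $2^{\mathrm{poly}}$ bounds all variables by $2^{\mathrm{poly}}$.

Under these conditions, the ellipsoid method finds in polynomial time a feasible point within $K/\tau$ of optimal (Grötschel et al. 1988). Run it for each candidate $\tau$ and keep the best plan found. That plan satisfies
$$h\cdot s+k\cdot x+\beta K/\tau\le C\beta\big(\mathrm{AC}^*+c(\mu)\big).\tag{19}$$
Theorem 2(b) and $c(-\mu)\le\mathrm{AC}^*$ give the first assertion. The number $\ell^*$ has polynomially many digits. Each step uses polynomially many arithmetic operations, and in the long run there are at most two steps per epoch.

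Suppose now that all sources are Brownian, so that $\mathcal S$ is the unit ball of $\|\cdot\|_2$. For $\varrho\ge1$, the substitution
$$(\tau,a,s,\gamma,x)\mapsto(\tau/\varrho^2,\ \varrho^2a,\ s/\varrho,\ \gamma/\varrho,\ \varrho x)$$
leaves each $z_b$ unchanged and preserves (2)–(4). Take $\varrho=8\beta\gamma=O(\beta^2)$. Theorem 2(b) then gives $AZ\le M$, and (19) bounds the cost by $C\beta^4(\mathrm{AC}^*+c(\mu))$. □

## 6. Jump and Brownian Netputs

Let $\mathrm{AC}^*_{\mathrm{BM}}$ be the optimal cost when each Poisson source is replaced by a Brownian source with the same variance rate. This cost is a reliable guide when reacting to every arrival of any one type would be too expensive.

**Corollary 1.** *Suppose that the netput is balanced, there are no storage limits, and $K\lambda_\omega\ge400\,\mathrm{AC}^*_{\mathrm{BM}}$ for every Poisson source. Then*
$$\frac{\mathrm{AC}^*_{\mathrm{BM}}}{C\beta^2}\le\mathrm{AC}^*\le C\beta^2\,\mathrm{AC}^*_{\mathrm{BM}}.$$

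*Proof.* Suppose that $\tau\lambda_\omega\ge2$ at all Poisson sources. Then $\mathcal S$ lies between the unit ball of $\|\cdot\|_2$ and twice that ball. Moreover, (4) forces $\delta\le1/2$. A plan for either model therefore gives a plan for the other, on setting $\delta=0$ and multiplying $s$ and $x$ by four.

For the upper bound, apply Theorem 2(a) to the Brownian model with $\tau=K/(200\,\mathrm{AC}^*_{\mathrm{BM}})$. Then apply Theorem 2(b) to the jump model. For the lower bound, we may assume $\mathrm{AC}^*\le\mathrm{AC}^*_{\mathrm{BM}}$. Exchange the roles of the models and take $\tau=K/(200\,\mathrm{AC}^*)$. □

Some condition of this kind is necessary. Consider $n\ge3$ parts with unit holding costs and no storage or capacity limits. Each part can be curtailed separately. The only way to add stock is a *kit* containing one unit of every part.

**Proposition 5.** (a) *Let a kit cost $1$, let curtailing cost $1/n$ per unit, and let $K=1/n$. Let $X_i(t)=t-\mathcal N_i(t)$, where the $\mathcal N_i$ are independent Poisson processes of rate one. The optimal cost is at least $n$ under $X$ and at most $4$ under $-X$. A controller who knows the future can achieve cost at most $5\sqrt n$ under $X$.*

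(b) *Let a kit cost $n$, let curtailing cost $1$ per unit, let $K=1$, and let $X$ be a standard Brownian motion in $\mathbb R^n$. There is a plan with $h\cdot s+k\cdot x+K/\tau=3n+1$, whereas $\mathrm{AC}^*\ge\frac n4\sqrt{\log(n/2)}$.*

*Proof.* (a) Under $X$, an arrival for part $i$ forces at least $1-Z_i(t-)$ kits. The expected kit cost up to time $T$ is therefore at least $\sum_i\mathbb E\int_0^T(1-Z_i)\,dt$. Adding the holding cost gives $nT$.

Under $-X$, restore every inventory to $1/n$ at intervals of length $1/n$. Holding, kits, curtailing, and fixed costs each contribute a cost rate of one.

With foresight under $X$, use periods of length $n^{-1/2}$. At the start of a period, order as many kits as the largest demand in that period. Then curtail each inventory to its own demand. The expected number of kits is at most
$$1+n\,\mathbb E\binom{\mathcal N_1(n^{-1/2})}{2}=\frac32.$$
Kits and curtailing each cost at most $1.5\sqrt n$ per unit time. Holding costs $\sqrt n$, and fixed costs are at most one.

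(b) Take $\tau=B=1$ and $s=\mathbf 1$. Give the kit and each curtailing activity rate one, and let $x_0=0$. Let $a_0$ cancel each disturbance by curtailing, and let $a_1=0$. This is the required plan.

Now consider a policy of finite cost $n\alpha$. Put
$$\theta=\frac{\log(n/2)}{2\alpha},\qquad f(z)=\frac1\theta\log\sum_ie^{-\theta z_i}.$$
This function is bounded above on the orthant. A kit lowers it by one, and curtailing raises it. With $p_i=e^{-\theta z_i}/\sum_je^{-\theta z_j}$, its Laplacian is $\theta(1-\sum_ip_i^2)\ge0$.

If $z\ge0$ has average coordinate at most $2\alpha$, Jensen's inequality gives $\max_ip_i\le1/2$. By Markov's inequality, the inventory has this property at least half the time in the long run. Itô's formula then shows that kits are ordered at rate at least $\theta/8$. Hence $\alpha\ge\theta/8$, which is the stated bound. □

Part (a) shows that any estimate based only on the mean and covariance of the netput errs by a factor of at least $\sqrt n/2$ on some instance. It also explains why the proof in §3 must use nonanticipation. Part (b) shows that the factor $\beta$ in Theorem 2(b) cannot be replaced by $o(\sqrt{\log N})$.

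## 7. Concluding Remarks

For balanced netputs without storage limits, a deterministic cone program determines the optimal average cost up to a logarithmic factor in each direction. Its solution can be run as a policy. The factors do not depend on the number, rates, or sizes of the jumps, or on the spread of the costs and time scales.

The guarantees describe orders of magnitude, and we have not tried to make the constants small. The best exponent of the logarithm is open. We also do not know whether storage limits can be met exactly in the presence of jumps, or whether the term $c(\mu)$ can be removed. Our model has one fixed cost per load and no lead times. Separate fixed costs for different transportation modes, and delays on the cheaper modes, would be the next features to include.
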